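# Indivisible Robots in the dDAB Game: A Tight Additive Form of the Critical Resource Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic Defender-Attacker Blotto (dDAB) game, a defender must match a moving attacker at every key node of a graph. For divisible resources, Guan et al. showed that $\alpha_TY$ units are necessary and sufficient against $Y$ attacking units over a horizon $T$, where $\alpha_T$ is the critical resource ratio. They also showed that the attacker gains nothing by splitting. We extend the resource theorem to indivisible robots. Consider a strongly connected directed graph with $N$ nodes in which every edge lies on a cycle of length at most $L$. For every finite or infinite horizon,
$$\lceil \alpha_TY\rceil+(N-1)\bigl(1+\min\{T,2L\}\bigr)$$
robots suffice. The additive term does not depend on $Y$, and on undirected graphs it can be replaced by $3(N-1)$. For $T\ge1$, the order $N\min\{T,L\}$ is optimal in the worst case over graphs and key sets, for every $Y$. The no-splitting principle fails for robots. On some graphs, splitting an even number of attackers raises the requirement by this full additive order. On others, with a long horizon and a suitable number of attackers, it multiplies the requirement by $\Omega(N^{1/22})$.

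## 1 Introduction

Allocation problems for robot teams are often solved by treating the team as a fluid. The resulting convex model is convenient, but its solutions may send a fraction of a robot along an edge. When the demand is a hard constraint set by an adversary, one missing robot loses the game, and the adversary can provoke new rounding errors at every step.

We study this issue in the dDAB game of Guan, Shishika, Marden, Dorothy, Tsiotras and Kumar [1]. Their main theorem identifies the least amount of divisible resource that defends a given graph. They also suggest deploying robots by choosing integer points in the safe sets of the divisible game. That procedure can fail (Remark 2), which leaves open how many robots a guarantee requires. We show that a reserve of fewer than $2N^2$ robots always closes the gap, whatever the team size and the horizon, and we determine the worst-case order of this reserve.

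### 1.1 Related Work

**The dDAB game:** The game was introduced in [2], which solved ring graphs. Chen et al. [3] treated the defense of a shortest path under limited sensing, passing from one attacker to many by superposition. The closest result is the theorem of [1] for general graphs, which we use as an input. For robots, superposition assigns a separate team to each attacker. Whenever one attacker requires more than $\alpha_T$ robots, the resulting excess over $\alpha_TY$ grows linearly in $Y$.

**Rounding of continuous processes:** Running a divisible process alongside a discrete one and cancelling the rounding errors is a standard idea in load balancing [4, 5]. Cosson and Massoulié [6] convert fractional strategies for metrical task systems into strategies for finite teams. In these settings a token may wait and a move may be undone. In a directed dDAB game neither need be possible, and the robots must meet a hard lower bound at every step. Our rounding scheme is built for these constraints.

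**Fractional games on graphs:** Fractional relaxations of pursuit and guarding games appear in [7, 8, 9]. For the spy game [8] and eternal domination with all guards moving [9], the fractional and integer values agree on trees. Our last construction borrows three classical ideas: evasion when each pursuer blocks at most one exit [10], copying moves in an abelian group [11], and the parabola as a Sidon set [12].

### 1.2 Contributions

We prove three results.

1. **A resource theorem for robots.** On every strongly connected graph, any divisible trajectory can be dominated online by a robot trajectory with bounded additive overhead (Theorem 1). This gives the bound in the abstract (Theorem 2).
2. **A matching lower bound.** For $T\ge1$, the worst-case overhead is $\Theta(N\min\{T,L\})$ for every number of attackers. In our examples with $Y$ even, all of it is caused by splitting (Theorem 3).
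3. **A polynomial incentive to split.** On a family of directed graphs with long horizons, splitting a suitable number of attackers multiplies the required number of defenders by $\Omega(N^{1/22})$. Against one attacker, $\alpha_T$ underestimates the requirement on these graphs by at least that order (Theorem 4).

## 2 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $N\ge2$ nodes, some of which are *key nodes*. Self-loops are allowed. The graph is *undirected* if $\mathcal E$ is symmetric. Its *return length* $L$ is the least integer such that every edge lies on a directed cycle of length at most $L$. Thus $L\le \operatorname{diam}(\mathcal G)+1\le N$.

An *allocation* is a vector $x\in\mathbb R_{\ge0}^{\mathcal V}$. We write $x(S)=\sum_{i\in S}x(i)$, call $x(\mathcal V)$ the *mass*, and denote the unit vector at $i$ by $e_i$.

### 2.1 Dynamics

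In each step, every resource crosses one edge, so waiting requires a self-loop. We write $x'\in\mathcal R(x)$ if some nonnegative flow on $\mathcal E$ has total outflow $x(i)$ and total inflow $x'(i)$ at every node $i$. A *trajectory* is a sequence with $x_{t+1}\in\mathcal R(x_t)$.

Nonnegative combinations of trajectories are trajectories. By the integral flow theorem, a step between two integer allocations can be realized by an integer flow. Integer trajectories are therefore exactly those that robots can execute.

### 2.2 Terminal Conditions and Information Structure

The attacker selects $y_{-1}$ of mass $Y$, and the defender then selects $x_0$. At time $t\ge0$, the attacker sees $x_t$ and selects $y_t\in\mathcal R(y_{t-1})$. It wins if $y_t(i)>x_t(i)$ at some key node. Otherwise the defender sees $y_t$ and selects $x_{t+1}\in\mathcal R(x_t)$. The defender wins if it survives every time $t\le T$, where $T\in\{0,1,\dots\}\cup\{\infty\}$.

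The *threat* to a key node $i$ at time $t$ is
$$d_t(i)=\sum_{u:(u,i)\in\mathcal E}y_{t-1}(u).$$
This is the most that the attacker can move to $i$. Hence the defender survives time $t$ against every reply if and only if
$$x_t(i)\ge d_t(i)\qquad\text{for every key node } i. \tag{1}$$

### 2.3 Research Problems

**Definition 1 (Critical Robot Counts).** For an integer $Y\ge1$, let $D_T(Y)$ be the least mass with which the defender wins when both players use integer allocations. Let $D_T^{\mathrm{ns}}(Y)$ be the same quantity against a *no-splitting* attacker, whose robots start together and stay together.

**Problem 1.** How far can $D_T(Y)$ exceed the requirement of the divisible game?

**Problem 2.** How far can $D_T(Y)$ exceed $D_T^{\mathrm{ns}}(Y)$?

## 3 The Divisible Game

We recall the main theorem of [1], with a short version of its superposition proof that also covers $T=\infty$.

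A *plan* of mass $X$ assigns an allocation $x^\omega$ of mass $X$ to each finite walk $\omega=(v_{-1},\dots,v_{t-1})$ with $0\le t\le T$, such that

- $x^\omega(i)\ge1$ at every key out-neighbor $i$ of $v_{t-1}$;
- $x^{\omega v}\in\mathcal R(x^\omega)$ for each one-step extension $\omega v$ within the horizon.

By (1), plans are the winning strategies against a no-splitting attacker of mass one. Plans exist, since the defender can keep a cycle through each key node fully occupied. The constraints are closed, so compactness gives a plan of least mass. This mass is the *critical resource ratio* $\alpha_T$. In terms of the safe sets of [1] for a unit attacker, $\alpha_T=\max_i\min_{x\in\mathcal Q_T^{(i)}}x(\mathcal V)$.

**Proposition 1 (Critical Resource Ratio [1]).** *With divisible resources, mass $\alpha_TY$ is necessary against no-splitting attackers of mass $Y$, and sufficient against all attackers of mass $Y$.*

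*Proof.* Necessity follows by scaling. For sufficiency, decompose the observed attacker trajectory into walks, splitting the resource at each node in proportion to a flow that realizes the move. Let $\lambda(\omega)$ be the amount that has followed $\omega$, so that $\lambda(\omega)=\sum_v\lambda(\omega v)$. Given an optimal plan, play $x_t=\sum_\omega\lambda(\omega)x^\omega$, summing over walks that end at time $t-1$. This is a trajectory of mass $\alpha_TY$, and it satisfies (1). ∎

## 4 Defense Strategies for Indivisible Robots

We add to the divisible strategy a reserve that is itself divisible, and steer the reserve so that the sum is always an integer vector. The robots then execute the sum.

### 4.1 Rounding on a Forest

Let $F$ be a forest on $\mathcal V$ with a root in each component. For an edge $f$ of $F$, let $v_f$ be its child end and $v'_f$ its parent end.

**Lemma 1.** *If $w\in\mathbb R^{\mathcal V}$ has an integer sum on each component of $F$, then there are $\theta_f\in[0,1)$ for which*
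$$z=w+\sum_{f}\theta_f\,(e_{v_f}-e_{v'_f}) \tag{2}$$
*is an integer vector.*

*Proof.* Let $S_f$ consist of $v_f$ and its descendants, and put $\theta_f=\lceil w(S_f)\rceil-w(S_f)$. The only forest edge leaving $S_f$ is $f$, so $z(S_f)=\lceil w(S_f)\rceil$. The sums over whole components are unchanged. Thus the subtree at every node has an integer $z$-sum. Each coordinate of $z$ is the sum on its subtree minus the sums on the subtrees of its children. ∎

### 4.2 Online Rounding

To realize one term of (2), we split a unit of reserve at a common in-neighbor of $v_f$ and $v'_f$. The two parts must later reunite so that the unit can be reused. They may be unable to wait for each other, so we send them around the same two cycles in opposite orders.

**Theorem 1 (Online Rounding).** *There is a deterministic rule that maps every trajectory $(x_t)_{t\le T}$ of mass $X$ to an integer trajectory $(z_t)_{t\le T}$ with the following properties. The allocation $z_t$ depends only on $x_0,\dots,x_t$, satisfies $z_t\ge x_t$ at every node, and has mass at most $\lceil X\rceil+E$, where*
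$$E=(N-1)\bigl(1+\min\{T,2L\}\bigr).$$
*If $\mathcal G$ is undirected, one may take $E=3(N-1)$. If it also has a self-loop at every node, one may take $E=N-1$.*

*Proof.* **Step I: the forest.** Call two distinct nodes *siblings* if they have a common in-neighbor. Let $F$ consist of a rooted spanning tree of each component of the sibling graph. It has at most $N-1$ edges.

All out-neighbors of a node lie in one component of $F$. For a component $C$, let $C^-$ be the set of nodes whose out-neighbors lie in $C$. Then
$$w\in\mathcal R(z)\quad\Longrightarrow\quad w(C)=z(C^-). \tag{3}$$

**Step II: the reserve.** For each edge $f$ of $F$, choose a common in-neighbor $u_f$ of its ends. Choose cycles $\gamma_f$ and $\gamma'_f$ of length at most $L$ that begin with the edges $(u_f,v_f)$ and $(u_f,v'_f)$, respectively. The closed walks
$$W_f=\gamma_f\gamma'_f,\qquad W'_f=\gamma'_f\gamma_f$$
have the same length $\ell_f\le2L$.

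A *carrier* for $f$ is one unit of divisible resource. To *launch* a carrier located at $u_f$, we select $\theta\in[0,1]$, send $\theta$ along $W_f$, and send $1-\theta$ along $W'_f$. After $\ell_f$ steps the whole carrier is back at $u_f$.

Deploy $\min\{T,\ell_f\}$ carriers for $f$, numbered $s=0,1,\dots$. Carrier $s$ starts undivided at the node $s$ steps before the end of $W_f$, and follows that walk to $u_f$. It is launched at times $s,s+\ell_f,s+2\ell_f,\dots$. Thus exactly one carrier for $f$ is launched at each time $t<T$.

Also deploy the padding $\lceil x_0\rceil-x_0$, where the ceiling is taken coordinatewise, and move it by any fixed admissible rule. Let $z_t$ be the sum of $x_t$, the padding and all carriers. For every choice of launch parameters, $(z_t)$ is a trajectory with $z_t\ge x_t$. Since $\sum_i\lceil x_0(i)\rceil\le\lceil X\rceil+N-1$, its mass is at most $\lceil X\rceil+E$.

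**Step III: integrality.** The vector $z_0$ is integer. Suppose that $z_t$ is integer and that $x_{t+1}$ has been revealed. The next positions of the padding and of the carriers in transit are already determined. Let $w$ be the value of $z_{t+1}$ that would result from using parameter zero in all current launches.

Then $w\in\mathcal R(z_t)$, so by (3) it has an integer sum on each component of $F$. Launching with parameters $\theta_f$ instead produces exactly the vector (2). Lemma 1 supplies parameters that make $z_{t+1}$ integer.

**Undirected graphs.** Use $W_f=(u_f,v_f,u_f)$ and $W'_f=(u_f,v'_f,u_f)$. Then $\ell_f=2$, which gives $E=3(N-1)$.

If all self-loops are present, let $F$ instead be a spanning tree of $\mathcal G$, and keep one unit on the two ends of each tree edge. This unit can be redistributed arbitrarily between those ends in every step. Pad $x_0$ to mass $\lceil X\rceil$, and apply Lemma 1 at every time, including time zero. This gives $E=N-1$. ∎

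Given $x_{t+1}$, a step of the rule consists of advancing the carriers, making one pass over $F$, and solving one bipartite flow problem to assign moves to robots.

### 4.3 The Critical Robot Count

**Theorem 2 (Critical Robot Count).** *For every strongly connected graph, every set of key nodes, every horizon $0\le T\le\infty$ and every integer $Y\ge1$,*
$$\lceil\alpha_TY\rceil\le D_T^{\mathrm{ns}}(Y)\le D_T(Y)\le\lceil\alpha_TY\rceil+E,$$
*with $E$ as in Theorem 1. Moreover, $\lceil\alpha_TY\rceil+E$ robots suffice against a divisible attacker of any real mass $Y>0$.*

*Proof.* A robot strategy against no-splitting attackers is also a divisible strategy against them, which gives the first inequality. The second is immediate. For the upper bounds, simulate the strategy of Proposition 1 and round it by Theorem 1. The rounding is online, so the result is a legal strategy. Condition (1) is preserved because $z_t\ge x_t$. ∎

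**Corollary 1 (Bounded Incentive to Split).** *We have $D_T(Y)-D_T^{\mathrm{ns}}(Y)\le E<2N^2$. Also, $D_T(Y)/Y\to\alpha_T$ as $Y\to\infty$, uniformly in $T$.*

## 5 Optimality of the Additive Term

The two constructions in this section have two sides, indexed by $\sigma\in\{0,1\}$. On each side, the optimal divisible defense uses half-units in many separate places. The attacker sends
$$Y_0=1,\qquad Y_1=Y-1$$
robots to the two sides. This forces a loss on side 0, whatever the value of $Y$.

### 5.1 Undirected Graphs

**Proposition 2.** *For each $n\ge1$ there is an undirected graph with $12n+15$ nodes and all self-loops, and a set of key nodes, such that for all $1\le T\le\infty$ and $Y\ge1$,*
$$\alpha_T=6+\frac{3n}2,\qquad D_T(Y)\ge\alpha_TY+\frac n2 .$$
*If $Y$ is even, then $D_T^{\mathrm{ns}}(Y)=\alpha_TY$.*

*Proof.* Let $g\in\{1,\dots,n\}$ and $i,j\in\{1,2,3\}$. The nodes are a root $o$, leaves $a_{\sigma,j}$, hubs $h_\sigma$, posts $c_{\sigma,j}$, targets $b_{\sigma,g,j}$ and depots $p_{\sigma,g,i}$. The leaves and targets are the key nodes. Apart from the self-loops, the edges are
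$$a_{\sigma,j}\sim o\sim h_\sigma\sim c_{\sigma,j}\sim b_{\sigma,g,j},\qquad b_{\sigma,g,j}\sim p_{\sigma,g,i}\ \ (i\ne j),\qquad p_{0,g,i}\sim p_{1,g,i}.$$
We assign $o$ to side 0.

**Defense against a no-splitting attacker.** Let $v$ be the last observed node of the attacker, and let $\sigma$ be its side. The defender uses two teams whose allocations depend only on $v$.

The first team has mass $3nY/2$. In its rest position it has $Y/2$ on each depot of side $\sigma$. It leaves this position only if $v$ is a post or target. In that case, let $j$ be the last index of $v$. For every $g$, the two portions adjacent to $b_{\sigma,g,j}$ then stand on that target.

Adjacent posts and targets have the same pair $(\sigma,j)$, and their other neighbors lie on side $\sigma$. The two rest positions are one step apart. Hence this team can follow every attacker move.

The second team has six groups of mass $Y$, one for each pair $(\rho,j)$ with $\rho\in\{0,1\}$. They stand as follows.

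| Attacker node $v$ | leaf or root | hub | post | target | depot with index $g$ |
|---|---|---|---|---|---|
| Group $(\rho,j)$ | $a_{\rho,j}$ | $o$ | $h_\rho$ | $c_{\rho,j}$ | $b_{\rho,g,j}$ |

An attacker move changes the column by at most one, and a move between depots preserves $g$. This team can therefore also follow every move.

The first team covers the threats from posts and targets. The second covers those from leaves, the root and depots. Hubs threaten nothing. Thus mass $(6+3n/2)Y$ suffices, and all allocations are integer when $Y$ is even.

**Lower bounds.** The attacker starts with $Y_\sigma$ on $h_\sigma$. It may move everything to $o$, which threatens all six leaves at time 1. Hence $x_0$ must have at least $6Y$ on the root and leaves together.

It may instead move from $h_\sigma$ to any post $c_{\sigma,j}$. Fix $\sigma$, and let
$$\delta_{g,j}=\max\Bigl\{0,\;Y_\sigma-\sum_{i\ne j}x_0(p_{\sigma,g,i})\Bigr\}.$$
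This shortfall at $b_{\sigma,g,j}$ can be supplied only from the target itself or from its post. Therefore
$$x_0(c_{\sigma,j})+\sum_gx_0(b_{\sigma,g,j})\ge\sum_g\delta_{g,j}\qquad(j=1,2,3).$$
The posts, targets and depots of side $\sigma$ consequently hold at least $\sum_gs_g$, where
$$s_g=\sum_ix_0(p_{\sigma,g,i})+\sum_j\delta_{g,j}\ \ge\ \sum_ix_0(p_{\sigma,g,i})+\frac12\sum_j\delta_{g,j}\ \ge\ \frac{3Y_\sigma}2 .$$
With divisible resources and $Y=1$, this proves $\alpha_T\ge6+3n/2$. With robots, each $s_g$ is an integer, so $s_g\ge2$ on side 0. This adds $n/2$ to the total. ∎

**Remark 1.** For $n=1$ we get $\alpha_\infty=15/2$ on an undirected graph with 27 nodes. The integrality of $\alpha_\infty$ observed empirically in [1] therefore fails when only some of the nodes are key nodes.

### 5.2 Directed Graphs

On a directed graph, the attacker can force a new loss at each step while the robots spent on earlier losses are still on their way back.

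**Proposition 3.** *For $n\ge1$ and $\ell\ge4$ there is a strongly connected graph with $70n+\ell+5$ nodes and return length at most $\ell+2$, and a set of key nodes, such that for all $2\le T\le\infty$ and $Y\ge1$,*
$$\alpha_T=20n\min\{T+3,\ell\},\qquad D_T(Y)\ge\alpha_TY+\frac n6\min\{T-1,\ell-2\}.$$
*If $Y$ is even, then $D_T^{\mathrm{ns}}(Y)=\alpha_TY$.*

*Proof.* Take $5n$ disjoint copies of $K_4$, called *cells*. Assign $n$ cells to each side and call the other $3n$ *neutral*. Number the three perfect matchings of each cell $1,2,3$. The game graph has the following nodes:

- a set $A$ of $20n$ nodes;
- the set $P$ of the $20n$ vertices of the cells;
- the set $B$ of the $30n$ pairs of vertices that lie in a common cell;
- path nodes $r_3,\dots,r_{\ell-1}$;
- two gates $w_\sigma$ and six posts $c_{\sigma,j}$, where $j\in\{1,2,3\}$.

The key nodes are $A\cup B$. Let $B_{\sigma,j}$ consist of all pairs in neutral cells, together with the two pairs of matching $j$ in each cell of side $\sigma$. Put $M=20n$, so that $|A|=|P|=|B_{\sigma,j}|=M$.

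The edges are listed below. An arrow involving a set stands for all the corresponding edges.
$$A\to P,\qquad p\to b\ \ (p\in b\in B),\qquad B\to r_3\to\dots\to r_{\ell-1}\to A,$$
$$r_{\ell-1}\to w_\sigma\to c_{\sigma,j},\qquad c_{\sigma,j}\to\{c_{\sigma,1},c_{\sigma,2},c_{\sigma,3}\}\cup A\cup B_{\sigma,j}.$$
The graph is strongly connected, and every edge lies on a cycle of length at most $\ell+2$. Every walk of positive length from $B$ to $B$ has length at least $\ell$. Put $\tau=\min\{T+3,\ell\}$.

**Step I: defense against a no-splitting attacker.** Number the layers $A,P,B,r_3,\dots,r_{\ell-1}$ from $0$ to $\ell-1$. The defender uses $\tau$ waves of mass $MY$, indexed by $s=-2,\dots,\tau-3$. At time $t$, wave $s$ is in layer $(t-s)\bmod\ell$. At each time $0\le t\le T$, one wave is on $A$ and one is on $B$.

A wave on $A$ puts $Y$ on every node. A wave on $P$ at time $t$ is arranged according to the attacker's node $v_{t-1}$:

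- If $v_{t-1}$ is a gate or post of side $\sigma$, the wave puts $Y/2$ on each vertex of side $\sigma$ and $3Y/2$ on each neutral vertex.
- Otherwise, it puts $Y$ on each node of $P$.

Both arrangements have mass $MY$. The wave enters $B$ at time $t+1$, knowing $v_t$. Only posts and nodes of $P$ threaten $B$.

If $v_t=c_{\sigma,j}$, then $v_{t-1}$ was a gate or post of side $\sigma$. Each pair in $B_{\sigma,j}$ receives $Y/2$ from each of its two vertices. If $v_t=p\in P$, then $v_{t-1}\in A$. Each of the three pairs containing $p$ receives $Y$ from its other vertex. Unused resource moves along arbitrary edges.

At time zero, the wave on $B$ is placed directly on the threatened nodes, of which there are at most $M$. Thus mass $M\tau Y$ suffices, and the allocations can be taken integer when $Y$ is even.

**Step II: the divisible lower bound.** The attacker keeps $Y_\sigma$ on $c_{\sigma,j}$, with a common index $j$ that it may change at each step. It leaves the posts only to exploit a violation of (1). The threats at each time total $MY$ on $A$ and $MY$ on $B$.

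Consider a defender that survives. If $T$ is finite, extend its trajectory arbitrarily for two more steps. Resource on $A$ is on $B$ two steps later. Hence $x_t(B)\ge MY$ for all $0\le t\le T+2$. No resource visits $B$ twice within $\ell$ consecutive times, so the defender's mass satisfies
$$X\ge\sum_{t=0}^{\tau-1}x_t(B)\ge M\tau Y. \tag{4}$$
Taking $Y=1$ and using Step I gives $\alpha_T=M\tau$.

**Step III: the loss from indivisibility.** Suppose that the defender uses robots, and let $2\le t\le\min\{T,\ell-1\}$. The attacker sees $x_{t-1}$ before choosing the index $j$ that determines $d_t$.

Call a cell of side 0 *$j$-balanced* if, for both pairs $\{p,p'\}$ of matching $j$,
$$x_{t-1}(p)+x_{t-1}(p')=1.$$
A cell that is balanced for all three indices would have $1/2$ on each vertex, which is impossible. The attacker can therefore choose $j$ so that at least $n/3$ cells of side 0 are not $j$-balanced.

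Let $\varepsilon=x_t(B)-MY$. The numbers $x_t(b)-d_t(b)$ for $b\in B$ are nonnegative integers with sum $\varepsilon$. So at most $\varepsilon$ cells contain a pair with $x_t(b)>d_t(b)$.

Moreover, $x_{t-1}(P)=x_{t-2}(A)\ge MY$, and all these robots enter $B$. So at most $\varepsilon$ robots enter $B$ from posts, and at most $\varepsilon$ cells receive one.

Consider a cell of side 0 with neither property. At time $t$ it has one robot on each pair of matching $j$ and none on its other pairs. These are exactly the robots that stood on its vertices at time $t-1$. Each vertex belongs to just one pair of the matching, so the cell is $j$-balanced.

It follows that $2\varepsilon\ge n/3$. Thus $\min\{T-1,\ell-2\}$ terms of the sum in (4) exceed $MY$ by at least $n/6$. ∎

**Remark 2.** Let $Y=1$ and $T=\infty$, and let the attacker start on $r_3$. The initial allocation in Step I can be taken integer, and it lies in the indefinite safe set of [1]. Robots that start from it nevertheless lose, because the attacker can walk to a post of side 0 and then play as in Steps II and III. An integer point of a safe set need not be safe for robots.

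### 5.3 The Worst-Case Overhead

**Theorem 3 (Optimality).** *Let $N\ge150$, $2\le L\le N$ and $1\le T\le\infty$. There is a strongly connected graph with at most $N$ nodes and return length at most $L$, and a set of key nodes, such that*
$$D_T(Y)\ge\alpha_TY+\frac{N\min\{T,L\}}{10800}\qquad\text{for every integer }Y\ge1,$$
*while $D_T^{\mathrm{ns}}(Y)=\alpha_TY$ for every even $Y$. For $L=2$, the graph can be taken undirected with all self-loops.*

*Proof.* Let $\mu=\min\{T,L\}$. If $\mu\le7$, use Proposition 2 with $n=\lfloor(N-15)/12\rfloor\ge N/24$. The gap is at least $N/48\ge N\mu/336$.

If $\mu\ge8$, use Proposition 3 with $\ell=\lfloor L/2\rfloor$ and $n=\lfloor N/150\rfloor\ge N/300$. The return length is at most $\ell+2\le L$, and there are at most $29N/30+5\le N$ nodes. Since $\min\{T-1,\ell-2\}\ge(\mu-5)/2\ge\mu/6$, the gap is at least $N\mu/10800$. ∎

Theorems 2 and 3 answer Problem 1 up to an absolute constant factor. They do the same for Problem 2 when $Y$ is even.

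## 6 The Incentive to Split

In Section 5, the robot count is within a constant factor of the divisible requirement. We now show that no such factor works for all graphs.

**Theorem 4 (Polynomial Incentive to Split).** *There are strongly connected graphs with arbitrarily many nodes $N$, each with a set of key nodes and an integer $Y$, such that for every horizon $2Y\le T\le\infty$,*
$$\frac{D_T(Y)}{D_T^{\mathrm{ns}}(Y)}=\Omega(N^{1/22})\qquad\text{and}\qquad\frac{D_T(1)}{\alpha_T}=\Omega(N^{1/22}).$$

### 6.1 Construction

Fix an integer $g\ge1$, and put
$$k=4g+1,\qquad q=2kg+2,\qquad Y=q.$$
Note that $kgY+Y=q^2/2$. Choose a prime $m$ with $q^3\le m\le2q^3$, and partition $\mathbb Z_m$ into *blocks* $I_1,\dots,I_q$ of size at least $q^2$.

A *state* is an element of $\mathbb Z_m^2$. Let $\pi(a)=(a,a^2)$ and $S(u)=\{u+\pi(a):a\in\mathbb Z_m\}$. A nonzero difference $\pi(a)-\pi(b)$ determines $a-b\ne0$ and then $a+b$. Since $m$ is odd,
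$$|S(u)|=m,\qquad |S(u)\cap S(u')|\le1\quad(u\ne u'). \tag{5}$$

The graph has *lanes* $j=0,\dots,m$. Lane $j$ has a node $(j,r,u)$ for each $0\le r\le q$ and each state $u$. The nodes $(j,0,0)$ of all lanes are identified with a single source $s$. Each *round* $r=1,\dots,q$ takes two steps, through intermediate nodes written in square brackets.

- In lane 0, the first step selects the new state:
$$(0,r-1,u)\to[0,r,u']\to(0,r,u')\qquad(u'\in S(u)).$$
- In lane $j\ge1$, the first step gives up a block, and the second selects the new state:
$$(j,r-1,u)\to[j,r,u,i]\to(j,r,u+\pi(a))\qquad(1\le i\le q,\ a\notin I_i).$$

The key nodes are $\kappa_{j,u}$ for $1\le j\le m$ and $u\in\mathbb Z_m^2$. Their edges are
$$(0,q,u)\to\kappa_{j,u},\qquad(j,q,u)\to\kappa_{j,u},\qquad\kappa_{j,u}\to s.$$
Delete all nodes that cannot be reached from $s$. The remaining graph is strongly connected and consists of $2q+2$ cyclically ordered layers, with every edge going to the next layer. Its size satisfies
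$$m\le N=O(m^3q^2)=O(g^{22}). \tag{6}$$

### 6.2 No-Splitting Attacker

**Lemma 2.** $D_\infty^{\mathrm{ns}}(Y)\le9mY$.

*Proof.* Suppose that all robots of both players are on $s$. We describe one pass through the layers, after which all are on $s$ again. If the attacker starts elsewhere, the defender starts from the allocation that this strategy reaches along a path from $s$ to the attacker's node.

Let $u_r=u_{r-1}+\pi(a_r)$ be the attacker's state after round $r$. For each $b\in\mathbb Z_m$, the defender sends $Y$ robots through lane 0 with the successive increments
$$\pi(b),\ \pi(a_1),\ \dots,\ \pi(a_{q-1}).$$
Each increment is known when it is needed. The group with $b=a_q$ ends at $(0,q,u_q)$. An attacker in lane $j\ge1$ threatens only $\kappa_{j,u_q}$, and this group covers that node.

The defender also sends $8q$ robots into each lane $j\ge1$. These handle an attacker in lane 0, which reveals $a_r$ in the first step of round $r$. The robots in state $u_{r-1}$ spread as evenly as possible over the $q$ blocks. Those whose block does not contain $a_r$ then move to state $u_r$. If $n_r$ robots of a lane follow the attacker through round $r$ in this way, then
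$$n_r\ge n_{r-1}-\lceil n_{r-1}/q\rceil\ge(1-1/q)\,n_{r-1}-1 .$$
Hence $n_q\ge8q(1-1/q)^q-q\ge q=Y$, and each lane $j$ covers $\kappa_{j,u_q}$. All unspecified moves are arbitrary. The total is $mY+8mq=9mY$ robots. ∎

### 6.3 Splitting Attacker

**Lemma 3.** $D_{2q}(Y)>gmY$.

*Proof.* Suppose that the defender has at most $gmY$ robots. The attackers start on $s$ at time $-1$ and will reach the key layer at time $2q$. Only the defenders that are in the layer after $s$ at time zero can meet them there, so we ignore the others. Each remaining defender stays in one lane until it reaches the key layer.

Mark the $k$ least occupied lanes among $1,\dots,m$, and mark the defenders in them. There are at most $kgY$ marked defenders. At the end of a round, a marked defender *follows* an attacker if their states are equal.

**Round 1.** The attackers enter lane 0 and take $Y$ distinct states. Each marked defender then follows at most one of them. We can therefore select $Y/2$ attackers that have at most $2kg=q-2$ followers each. Call these *active*. The others move arbitrarily.

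**Rounds $2,\dots,q-1$.** The marked defenders give up their blocks before the attackers move. Process the active attackers one at a time. For an attacker in state $u$, let $I$ be the block given up by one of its followers, or any block if it has none. Choose $a\in I$ such that the new state $u+\pi(a)$

- lies outside $S(u')$ for every state $u'\ne u$ of a marked defender, and
- differs from the new states of the active attackers already processed.

By (5), these conditions exclude at most $kgY+Y=q^2/2$ values, so a choice exists. The attacker gains no follower, and it loses at least one if it had any. After these $q-2$ rounds, the active attackers have distinct states and no followers.

**Round $q$.** Let $U$ be the set of states that belong to $S(u)$ for the state $u$ of some active attacker, but not to $S(u')$ for the state $u'$ of any marked defender. By (5),
$$|U|\ge\frac Y2\,(m-kgY-Y)\ge\frac{mY}4 .$$
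The defenders in lane 0 commit to their final states before the attackers do. Some $u\in U$ is selected by at most $gmY/|U|\le4g$ of them. An active attacker moves to $(0,q,u)$.

This attacker threatens the $k$ nodes $\kappa_{j,u}$ for which lane $j$ is marked. No marked defender can reach state $u$, and defenders in unmarked lanes $j\ge1$ cannot reach these nodes. At most $4g<k$ defenders can arrive from lane 0. One of the nodes is therefore empty, and the attacker takes it at time $2q$. ∎

*Proof of Theorem 4.* For $T\ge2q$, Lemmas 2 and 3 give $D_T(Y)/D_T^{\mathrm{ns}}(Y)>g/9$. Assigning a separate team to each attacking robot shows that $D_T(Y)\le YD_T(1)$, so $D_T(1)>gm$. Lemma 2 and Theorem 2 give $\alpha_T\le9m$, and hence $D_T(1)/\alpha_T>g/9$. Finally, $g=\Omega(N^{1/22})$ by (6). ∎

## 7 Open Problems

We have not optimized the constant in Theorem 3 or the exponent in Theorem 4. The largest possible ratio $D_\infty(1)/\alpha_\infty$ on $N$ nodes remains unknown.

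Our upper bounds hold for every set of key nodes, but our lower bounds use nodes that are not key. We do not know whether the overhead can be quadratic in $N$ when every node must be defended, as in [2]. We also do not know whether the polynomial gaps of Theorem 4 occur on undirected graphs.

## 8 Conclusion

The critical resource ratio determines the number of robots needed in the dDAB game up to an additive term that does not depend on the size of the attacking team. For $T\ge1$, this term has worst-case order $N\min\{T,L\}$, and an explicit online rule achieves it from any optimal divisible strategy. Splitting can help the attacker against robots, in some cases by a polynomial factor, but its additive benefit never exceeds the same reserve.
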